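# Contrastive Hedge: Sharp Thresholds for the Number of Negative Samples in Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal contrastive learning estimates the ratio of a transition kernel to a negative sampling distribution. We ask how many negative samples a reinforcement learner needs when this ratio stays fixed but an adversary changes the environment in every episode. The goal is to match the best policy of a given class in hindsight.

For Markov decision processes (MDPs) with horizon $H$ and a ratio bounded by $\kappa$, we show that $\kappa\log H$ negatives per step give $\sqrt K$ regret over $K$ episodes, with a polynomial coefficient. With a constant fraction fewer, learning can take $\exp(H^{\Omega(1)})$ episodes.

For zero-sum Markov games (MGs) of rank $d$, we let the learner choose its negatives and ask what the opponent would have played at them. The threshold is then the rank, up to an additive constant. With $d$ negatives per step, the learner attains the minimax rate of a fixed single-agent low-rank MDP, plus the usual cost of exponential weights. With $d-3$, the regret can be exponential in $H/d$. Earlier polynomial guarantees against arbitrary opponents assumed access to the opponent's whole policy.

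## 1 Introduction

Contrastive objectives are a common way to learn state representations in reinforcement learning (RL). A critic is trained to tell the true next state from negative samples. Qiu et al. (2022) proved that such a critic supports efficient exploration in low-rank MDPs and MGs. Their algorithm, Contrastive UCB, learns the ratio $\mathbb P(s'|z)/P^-(s')$, where $P^-$ is the negative sampling distribution, and multiplies it by $P^-$ to recover the model.

In that analysis the learner designs $P^-$, so the negative samples carry no information about the environment. The ratio, however, has an invariance that the model lacks. If the lighting or the background changes between episodes, both $\mathbb P$ and $P^-$ change, while their ratio can stay the same. Likewise, a new opponent changes the MDP that a player faces without changing the ratio. In both cases a negative sample shows a part of the current environment that the learner did not visit. This suggests the following question:

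> *If only the contrastive target is stable across episodes, how many negative samples per step make RL tractable?*

There are two difficulties. First, a few negatives cannot describe the current environment to any useful accuracy, and they cannot be pooled across episodes. Second, the critic is trained only on the transitions that the learner makes. The usual confidence bonus relies on past visits, which may say nothing about the present episode.

We address the first difficulty by running every policy through the same small set of negatives. With the true critic, each surviving simulated path has exactly the right law. We address the second with a bonus that rewards a policy for visiting negatives that few other policies visit.

**Contribution.** We give three results.

1. For MDPs, we determine how the regret depends on the number $n$ of negatives per step. The threshold is $n=\kappa\log H$ (Theorems 3.1 and 3.2).
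2. One negative per step suffices for polynomial sample complexity if the changes also preserve the optimal Q-function (Theorem 3.3). This covers Block MDPs with adversarially changing emissions.
3. For the low-rank MGs of Qiu et al., $d$ suitably correlated negatives suffice to exploit an arbitrary sequence of Markov opponents, and $d-3$ do not (Theorems 4.2 and 4.3).

The results are statistical. Our algorithms enumerate the policy and critic classes.

**Related Work.** Fixed low-rank models can be learned by maximum likelihood (Agarwal et al., 2020; Uehara et al., 2022; Ni et al., 2022) or by contrastive losses (Qiu et al., 2022; Zhang et al., 2022). Huang and Cheng (2026) determine the minimax sample complexity for a single agent. Exogenous Block MDPs are a case of changing emissions. They are known to be learnable with nearly deterministic latent dynamics (Efroni et al., 2022) or with resets (Mhammedi et al., 2024).

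With adversarial transitions, competing with the best policy in hindsight is exponentially hard (Tian et al., 2021). Known remedies limit the adversary (Jin et al., 2023; Schlisselberg et al., 2026) or weaken the benchmark to a Nash value (Tian et al., 2021; Liu et al., 2026). The closest work is Liu et al. (2022). They prove hardness when only the opponent's played actions are seen, and $\sqrt K$ regret in tabular games when its entire policy is revealed after each episode. Zhan et al. (2023) extend the latter result to function approximation. We determine how much of the policy must be revealed.

Several of our tools are borrowed.

- Evaluating many policies on shared samples goes back to Rust (1997) and Kearns et al. (1999). See also the policy emulators of Krishnamurthy et al. (2025), whose size grows with the target accuracy.
- Our rejection step is the coupling used in smoothed online learning (Haghtalab et al., 2021).
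- Lemma 4.1 is the Carathéodory argument behind balanced sampling (Deville and Tillé, 2004) and extremal quantum measurements (D'Ariano et al., 2005).
- The tempered posterior follows Zhang (2006), and the form of the bonus follows Beygelzimer et al. (2011).
- Theorem 3.3 combines double sampling with the optimistic weighting of Zhang (2022) and the coverability of Xie et al. (2023).

## 2 Preliminaries

The state space $\mathcal S$ and the action spaces $\mathcal A,\mathcal B$ are finite, and $A=|\mathcal A|$. No upper bound depends on $|\mathcal S|$ or $|\mathcal B|$. We write $z=(s,a)$ for MDPs and $z=(s,a,b)$ for MGs.

Episodes have $H\ge3$ steps and start at a fixed state $s_1$. The rewards $r_h(z)\ge0$ are known, and $\sum_h r_h(z_h)\le1$ for every sequence $(z_h)$. For rewards in $[0,1]$ at each step, multiply the upper bounds by $H$.

Logarithms are natural, and $\lesssim$ hides absolute constants. The squared Hellinger distance is $D^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, so that $\mathrm{TV}\le D$ and $D^2\le2$.

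**Single-Agent MDP.** Before episode $k$, an adversary who has seen the earlier episodes picks a *scene*. A scene consists of kernels $\mathbb P^k_h$ and negative sampling distributions $P^{-,k}_h$ for $h<H$. The scene is not revealed. After playing $a_h$, the learner receives $s_{h+1}\sim\mathbb P_h^k(\cdot|z_h)$ and $n$ independent negatives from $P_h^{-,k}$.

Let $\Pi$ be a finite class of policies, which may be randomized and history-dependent. Let $V_k^\pi$ be the value of $\pi$ in episode $k$, and let $R_k$ be the learner's return. The regret is

$$
\mathrm{Reg}(K)=\max_{\pi\in\Pi}\ \mathbb E\sum_{k=1}^K\big(V_k^\pi-R_k\big).
$$

**Zero-Sum Markov Game.** As in Qiu et al., the kernels $\mathbb P_h^k=\mathbb P_h$ are fixed and unknown, and $P_h^{-,k}=P^-$ is fixed and known. Before episode $k$, the opponent picks a Markov policy $\nu^k$ based on the earlier episodes. Moves are simultaneous, and the learner sees $b_h$ after step $h$.

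After the episode, the learner may name $n$ states for each step $h\ge2$. For each named state $s$ it receives an independent draw from $\nu_h^k(\cdot|s)$. We call these states *probed negatives*. The regret is defined as above, with $V_k^\pi$ the value of $\pi$ against $\nu^k$.

**Low-Rank Density Ratio.** Both settings use the following assumption.

**Assumption 2.1 (Stable Critic).** The learner knows a finite class $\mathcal F$ of functions $f(z,s')=\psi(s')^\top\phi(z)\in[0,\kappa]$, where $\psi,\phi$ take values in $\mathbb R^d$ and $\kappa\ge2$. There are unknown $f_h^*\in\mathcal F$ such that, for all $k,h,z,s'$,

$$
\mathbb P_h^k(s'|z)=P_h^{-,k}(s')\,f_h^*(z,s').
$$

**Remark 2.2.** The function class of Qiu et al. has $\kappa=\sqrt d/C^-_{\mathcal S}$, where $C^-_{\mathcal S}$ is their lower bound on the density of $P^-$.

For an example with changing scenes, take a Block MDP with $d$ latent states, decoder $\chi$ and latent kernel $L$, and let the emissions vary with $k$. Let a negative be the current emission of a uniformly random latent state. Then $f^*(s,a,s')=d\,L(\chi(s')|\chi(s),a)$ in every scene, and $\kappa=d$. An exogenous Block MDP takes this form once we condition on the exogenous trajectory.

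## 3 Contrastive Learning for Single-Agent MDP

### 3.1 Algorithm

**Algorithmic Framework.** Algorithm 1 runs exponential weights over $\Pi$. The negatives of an episode are used twice: to train the critic for later episodes, and as the states on which all policies are evaluated.

> **Algorithm 1: Contrastive Hedge**
>
> Let $\mu^1$ be uniform on $\Pi$. For $k=1,\dots,K$:
>
> 1. Play $\pi^k\sim\mu^k$. Record the trajectory $(z_h^k)_h$ and the negatives.
> 2. For each $h<H$, draw $\hat f_h^k\in\mathcal F$ with probability proportional to $\exp\big(-\frac12\sum_{j<k}\mathcal L_h^j(f)\big)$, where the loss is (3.1).
> 3. For each $\pi\in\Pi$, simulate one path $(z_h^\pi)_h$ on the negatives. Call its return $\hat R^k(\pi)$.
> 4. Compute the bonus $\beta^k(\pi)$ by (3.2), and set $g^k=\hat R^k+2\beta^k$.
> 5. Set $\mu^{k+1}(\pi)\propto\mu^k(\pi)\,e^{\eta g^k(\pi)}$.

**Contrastive Loss.** With $N$ negatives $s_1^-,\dots,s_N^-$ for transition $h$, we use the loss of Gutmann and Hyvärinen (2012):

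$$
\mathcal L_h^k(f)=\log\Big(1+\frac{N}{f(z_h^k,s_{h+1}^k)}\Big)+\sum_{i=1}^N\log\Big(1+\frac{f(z_h^k,s_i^-)}{N}\Big).\tag{3.1}
$$

For $N=1$, these are the two terms in the loss of Qiu et al. In this section $N=n$.

**Simulation on the Negatives.** A simulated path starts at $s_1$ and takes its actions from $\pi$. At $z_h^\pi$ it scans the $n$ negatives of transition $h$ in order. It accepts $s_i^-$ with probability $\hat f_h^k(z_h^\pi,s_i^-)/\kappa$ and moves to the first one accepted. If none is accepted, the path enters an absorbing state $\bot$, and its whole return is set to zero.

**Bonus.** Let $q_h(z)=\mu^k\{\pi:z_h^\pi=z\}$ be the total weight of the paths through $z$. We set

$$
\beta^k(\pi)=\min\Big\{1,\ \gamma\sum_{h<H:\ z_h^\pi\ne\bot}\frac1{q_h(z_h^\pi)}\Big\}.\tag{3.2}
$$

The parameters depend on the probability $p$ that a path survives one transition under the true critic:

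$$
W=p^{-(H-1)},\qquad \eta=\min\Big\{\frac13,\sqrt{\frac{W\log|\Pi|}{K}}\Big\},\qquad \gamma=\sqrt{\frac{(1+\kappa/N)\log|\mathcal F|}{nAK}}.\tag{3.3}
$$

### 3.2 Main Results for Single-Agent MDP Setting

**Theorem 3.1 (Regret).** Let $n\ge1$ and $p=1-(1-1/\kappa)^n$. Under Assumption 2.1, Algorithm 1 satisfies

$$
\mathrm{Reg}(K)\lesssim\sqrt{WK\log|\Pi|}+WH\sqrt{(n+\kappa)AK\log|\mathcal F|}.
$$

If $n\ge\kappa\log H$, then $W\le(1-1/H)^{-(H-1)}\le e$.

**Theorem 3.2 (Lower Bound).** Let $3\le d\le\kappa$ and $n\ge0$. With $p$ as above, put

$$
\lambda=\min\Big\{p+\frac1{d-1},\ \ 1-\frac12\Big(1-\frac2\kappa\Big)^n\Big\}.
$$

There is an instance of Assumption 2.1 with $|\mathcal F|=1$, $A\le d^4+1$ and $\log|\Pi|\le5H\log d$ on which every learner has, against some oblivious adversary,

$$
\mathrm{Reg}(K)\ge\tfrac1{20}\min\Big\{K,\ \sqrt{K\lambda^{-(H-2)}}\Big\}.
$$

Together, the two theorems locate the threshold. Fix $\alpha\in(0,1)$.

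- Suppose $d\ge H$ and $n\le(1-\alpha)(\kappa-1)\log H$. Then $1-p\ge H^{\alpha-1}$, so the regret is linear for every $K\le\exp(H^\alpha-3)$. The leading constant in $\kappa\log H$ is therefore exact.
- Suppose $d=3$ and $n\le\frac{1-\alpha}2(\kappa-2)\log H$. Then the regret is linear for every $K\le\exp(H^\alpha/2-1)$. A small rank does not change the order of the threshold.

The bounds also match below the threshold. If $d\ge H$ and $n\ge\kappa$, then $p\ge1-1/e$ and $\lambda^{H-2}\le e^{1/p}p^{H-2}\lesssim1/W$. For $K\ge W$, the optimal regret on this instance is thus $\sqrt{WK}$ up to a factor $O(\sqrt{\log|\Pi|})$.

The hard scenes change which actions are good. When they do not, much less is needed.

**Theorem 3.3 (One Negative).** In addition to Assumption 2.1, suppose that all scenes have the same optimal Q-function, and that it lies in a known finite class $\mathcal Q$. With $n=1$, the algorithm of Appendix A.4 has regret

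$$
O\Big(\kappa H\sqrt{AK}\,\big[(K\log|\mathcal Q|)^{1/4}+\kappa\sqrt{\log|\mathcal F|}\big]\Big)
$$

against the optimal policy.

This applies to the Block MDPs of Remark 2.2 when the rewards depend only on the latent state and the action.

## 4 Contrastive Learning for Markov Game

### 4.1 Algorithm

**Algorithmic Framework.** We use Algorithm 1 with a different simulation step. The loss (3.1) uses $N=\lceil\kappa\rceil$ draws from the known $P^-$, which involve neither the environment nor the opponent. Following Qiu et al., we normalize the critic to obtain a kernel

$$
\hat{\mathbb P}_h^k(s'|z)\propto P^-(s')\hat f_h^k(z,s').
$$

A zero row is replaced by any nonzero row, or by $P^-$ if there is none. This kernel has rank at most $d$.

**Balanced Negatives.** Independent negatives are wasteful because they cover some parts of the state space repeatedly and miss others. The next lemma removes this waste.

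**Lemma 4.1.** Let $P(s'|z)$ be a kernel of rank at most $d$. There is a random vector $c\in\mathbb R_{\ge0}^{\mathcal S}$, with at most $d$ nonzero entries, such that for every $z$:

- $s'\mapsto c_{s'}P(s'|z)$ is a probability distribution;
- the expectation of this distribution is $P(\cdot|z)$.

For each $h<H$, we draw such a vector $c$ for $\hat{\mathbb P}_h^k$, independently across steps. We give its support points distinct numbers in $[d]$ and draw a uniformly random $n$-subset of $[d]$. The points with these numbers are probed at step $h+1$.

A simulated path moves from $z$ to $s'$ with probability $c_{s'}\hat{\mathbb P}_h^k(s'|z)$. If $s'$ was probed, the opponent's answer serves as its action there. Otherwise the path enters $\bot$. At step 1, all paths use the action $b_1^k$ that the opponent actually played.

### 4.2 Main Results for Markov Game Setting

**Theorem 4.2 (Regret).** Let $1\le n\le d$ and $p=n/d$, so that $W=(d/n)^{H-1}$. Under Assumption 2.1, this algorithm satisfies

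$$
\mathrm{Reg}(K)\lesssim\sqrt{WK\log|\Pi|}+WH\sqrt{nAK\log|\mathcal F|}.
$$

In particular, $d$ probed negatives per step give

$$
\mathrm{Reg}(K)\lesssim\sqrt{K\log|\Pi|}+H\sqrt{dAK\log|\mathcal F|}.\tag{4.1}
$$

The bound (4.1) depends on neither $\kappa$ nor $|\mathcal B|$. Its first term is the cost of exponential weights with full information. Its second term corresponds to $H^4dA\log|\mathcal F|/\varepsilon^2$ episodes when each step has reward in $[0,1]$. Up to logarithms, this is the lower bound of Huang and Cheng (2026) for a fixed low-rank MDP with no opponent.

**Theorem 4.3 (Lower Bound).** Let $d\ge3$ and $0\le n\le d-2$. There is a known game with $d$ states, $|\mathcal B|=d$, $A\le d^4+1$ and $\log|\Pi|\le5H\log d$ on which every learner has, against some oblivious sequence of Markov opponents,

$$
\mathrm{Reg}(K)\ge\tfrac1{20}\min\Big\{K,\ \sqrt{K\Big(\frac{d-1}{n+1}\Big)^{H-2}}\Big\}.
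$$

This holds even if, in each episode, the learner may divide $n(H-2)$ adaptive probes freely among steps $2,\dots,H-1$.

For $n\le d-3$, the regret is linear for every $K\le e^{(H-2)/(d-1)}$. Hence the least number of probed negatives per step that guarantees polynomial regret is $d-2$, $d-1$ or $d$.

## 5 Theoretical Analysis

This section derives the two main upper bounds from three lemmas and outlines the lower bounds. The remaining proofs are in the appendix. We measure the error of a critic by

$$
\Delta_h^k(f,z)=\sum_{s'}P_h^{-,k}(s')\Big(\sqrt{f(z,s')}-\sqrt{f_h^*(z,s')}\Big)^2.
$$

Let $\mathbb E_k$ denote expectation given the earlier episodes, the current scene or opponent, and the critics $\hat f^k$.

The negatives of different steps are independent. Under $\mathbb E_k$, each simulated path is therefore a trajectory of its policy under a kernel $\hat T_h$ on $\mathcal S\cup\{\bot\}$. In games, its opponent is $\nu^k$. We compare $\hat T_h$ with

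$$
T_h(\cdot|z)=p\,\mathbb P_h^k(\cdot|z)+(1-p)\,\delta_\bot.
$$

Under $T$, survival is independent of the trajectory, so the expected return of $\pi$ is $V_k^\pi/W$. Define

$$
e_h(z)=D\big(T_h(\cdot|z),\hat T_h(\cdot|z)\big),\qquad e_h(\bot)=0,\qquad \mathcal E_k=\mathbb E_k\sum_{h<H}e_h(z_h^k)^2.
$$

Thus $\mathcal E_k$ is the error along the real trajectory.

### 5.1 Analysis for Single-Agent MDP

**Lemma 5.1 (Critic Recovery).** In both settings, for each $h<H$,

$$
\mathbb E\sum_k\min\{1,\Delta_h^k(\hat f_h^k,z_h^k)\}\le4(1+\kappa/N)\log|\mathcal F|.
$$

**Lemma 5.2 (Simulation Error).** For the simulation of Section 3.1,

$$
e_h(z)^2\le49\min\{1,\Delta_h^k(\hat f_h^k,z)\}.
$$

**Lemma 5.3 (Near-Optimism).** In both settings, for every $\pi\in\Pi$,

$$
V_k^\pi/W\le\mathbb E_k\,g^k(\pi)+64\,\mathcal E_k/\gamma.\tag{5.1}
$$

Moreover,

$$
\mathbb E_k\langle\mu^k,g^k\rangle\le\mathbb E_kR_k/W+\sqrt{7\mathcal E_k}+2\gamma HnA.\tag{5.2}
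$$

If $|\mathcal F|=1$, then $\gamma=\mathcal E_k=0$, and we read $\mathcal E_k/\gamma$ as zero. The point of (5.1) is that it holds for every policy, although $\mathcal E_k$ measures the critic only on the learner's own trajectory in the current episode.

**Proof of Theorem 3.1.** Lemmas 5.1 and 5.2 give

$$
\mathcal E:=\mathbb E\sum_k\mathcal E_k\le196H(1+\kappa/N)\log|\mathcal F|.
$$

The gains lie in $[0,3]$. Apply (5.1), then Lemma C.2, then (5.2) and the Cauchy–Schwarz inequality:

$$
\frac1W\mathbb E\sum_kV_k^\pi\le\frac{\log|\Pi|}\eta+(1+3\eta)\Big[\frac1W\mathbb E\sum_kR_k+\sqrt{7K\mathcal E}+2\gamma KHnA\Big]+\frac{64\mathcal E}\gamma.
$$

Since $R_k\le1$ and $3\eta\le1$,

$$
\mathrm{Reg}(K)\le\frac{W\log|\Pi|}\eta+3\eta K+W\Big[2\sqrt{7K\mathcal E}+4\gamma KHnA+\frac{64\mathcal E}\gamma\Big].
$$

If $\eta<1/3$, substituting (3.3) yields

$$
\mathrm{Reg}(K)\lesssim\sqrt{WK\log|\Pi|}+WH\sqrt{n(1+\kappa/N)AK\log|\mathcal F|}.\tag{5.3}
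$$

If $\eta=1/3$, then $\mathrm{Reg}(K)\le K\le3\sqrt{WK\log|\Pi|}$, so (5.3) still holds. Setting $N=n$ proves the theorem. ∎

### 5.2 Analysis for Markov Game

**Proof of Lemma 4.1.** Discard the states that no $z$ can reach. The set

$$
\Big\{c\ge0:\ \sum_{s'}c_{s'}P(s'|z)=1\ \text{ for all }z\Big\}
$$

is then a bounded polytope containing the all-ones vector. Its equality constraints have rank at most $d$, so every vertex has at most $d$ nonzero entries. Write the all-ones vector as a convex combination of vertices, and draw a vertex with those probabilities. ∎

**Proof of Theorem 4.2.** Each support point is probed with probability $p=n/d$. By Lemma 4.1,

$$
\hat T_h=p\,\hat{\mathbb P}_h^k+(1-p)\,\delta_\bot.
$$

Fix $z$ and write $\Delta=\Delta_h^k(\hat f_h^k,z)$. The vector $u=\sqrt{P^-\hat f_h^k(z,\cdot)}$ is at Euclidean distance $\sqrt\Delta$ from the unit vector $\sqrt{\mathbb P_h(\cdot|z)}$. Normalization moves $u$ by $|\,\|u\|-1|\le\sqrt\Delta$, and this remains true when $u=0$. Hence $e_h(z)^2\le\min\{2,4\Delta\}$.

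The conclusion of Lemma 5.2 therefore holds, and so does (5.3). Finally, $N\ge\kappa$ gives $1+\kappa/N\le2$. ∎

**Proof Sketch of Theorems 3.2 and 4.3.** In every episode, the adversary applies a fresh random permutation to the $d$ states at each step. One hidden action sequence is favored by the reward at its endpoint. To learn about an action sequence, the learner must trace it through the permutations.

Suppose the learner sees $o$ values of one permutation. On average over action sequences, the squared signal then shrinks by the factor $\min\{1,o/(d-1)\}$, whichever values were seen. These factors multiply across steps. Appendix B gives the full proof.

## 6 Conclusion

When the environment changes and the contrastive target does not, the number of negative samples decides whether learning is tractable. The threshold is $\kappa\log H$ for independent negatives and essentially $d$ for probed negatives chosen by the learner.

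Several points remain open:

- the cases $n=d-2$ and $n=d-1$ for games;
- the leading constant of the threshold for MDPs of small rank;
- whether the single negative in Theorem 3.3 is necessary;
- whether these guarantees can be achieved by computationally efficient algorithms.

## Appendix A. Theoretical Analysis for the Upper Bounds

### A.1 Proof of Lemma 5.1

Fix $h$. Condition on the history up to $z_h^k$, including the current scene or opponent. Abbreviate

$$
f=f(z_h^k,\cdot),\qquad f^*=f_h^*(z_h^k,\cdot),\qquad u=\sqrt{\frac{f^*+N}{f+N}},
$$

and let $\mathbb E^-$ denote expectation under $P_h^{-,k}$. The next state and the negatives are independent. Using $x\le e^{x-1}$ and $\mathbb E^-f^*=1$,

$$
\mathbb E\,e^{-(\mathcal L_h^k(f)-\mathcal L_h^k(f^*))/2}
=\mathbb E^-\big[u\sqrt{ff^*}\big]\,(\mathbb E^-u)^N
\le\exp\big(-\mathbb E^-[(f^*+N)(1-t)]\big),
$$

where

$$
t=\frac{\sqrt{ff^*}+N}{\sqrt{(f+N)(f^*+N)}},\qquad
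1-t\ge\frac{1-t^2}2=\frac{N(\sqrt f-\sqrt{f^*})^2}{2(f+N)(f^*+N)}.
$$

Since $f\le\kappa$, the expectation is at most $\exp(-\zeta\Delta_h^k(f,z_h^k))$, with $\zeta=N/(2(N+\kappa))$.

Now define

$$
\Phi_k=\sum_{f\in\mathcal F}\exp\Big(-\frac12\sum_{j<k}\big[\mathcal L_h^j(f)-\mathcal L_h^j(f_h^*)\big]\Big).
$$

Then $\Phi_1=|\mathcal F|$ and $\Phi_{K+1}\ge1$. The ratio $\Phi_{k+1}/\Phi_k$ is the average of $e^{-(\mathcal L_h^k(f)-\mathcal L_h^k(f^*))/2}$ under the sampling distribution of $\hat f_h^k$. Given the earlier episodes, $\hat f_h^k$ is independent of the current scene and trajectory.

Jensen's inequality, $\log x\le x-1$, and $1-e^{-\zeta x}\ge\frac\zeta2\min\{1,x\}$ now give

$$
\mathbb E\log\frac{\Phi_{k+1}}{\Phi_k}\le-\frac\zeta2\,\mathbb E\min\{1,\Delta_h^k(\hat f_h^k,z_h^k)\}.
$$

Summing over $k$ proves the lemma. ∎

### A.2 Proof of Lemma 5.2

Write $\Delta=\Delta_h^k(\hat f_h^k,z)$ and $Z=\mathbb E^-\hat f_h^k(z,\cdot)\le\kappa$. The triangle inequality in $L_2(P_h^{-,k})$ gives $(\sqrt Z-1)^2\le\Delta$.

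One acceptance trial with critic $f$ outputs $s'$ with probability $P_h^{-,k}(s')f(z,s')/\kappa$, and otherwise rejects. The squared Hellinger distance between one trial with $\hat f_h^k$ and one with $f_h^*$ is

$$
\frac\Delta\kappa+\Big(\sqrt{1-Z/\kappa}-\sqrt{1-1/\kappa}\Big)^2
\le\frac\Delta\kappa+\frac{2(\sqrt Z-1)^2(\sqrt Z+1)^2}{\kappa^2}
\le\frac{7\Delta}\kappa.
$$

Here we used $1-1/\kappa\ge1/2$ and $(\sqrt\kappa+1)^2\le3\kappa$.

Run at most $n$ trials, stopping at the first acceptance. With $f_h^*$, each trial accepts with probability $1/\kappa$. The expected number of trials is then at most $\kappa$, and the outcome has law $T_h(\cdot|z)$. With $\hat f_h^k$, the outcome has law $\hat T_h(\cdot|z)$.

Lemma C.1 and data processing give $e_h(z)^2\le49\Delta$. Also $e_h(z)^2\le2$. ∎

### A.3 Proof of Lemma 5.3

Let $T^\pi$ and $\hat T^\pi$ be the path laws of $\pi$ under the two kernels. Since $T$ is the real process with independent killing,

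$$
\sum_\pi\mu^k(\pi)\,\mathbb E_{T^\pi}\sum_he_h^2\le\mathcal E_k,
\qquad
\sum_\pi\mu^k(\pi)\,D^2(T^\pi,\hat T^\pi)\le7\mathcal E_k.\tag{A.1}
$$

The second inequality follows from the first by Lemma C.1.

*Proof of (5.2).* By (A.1), $\mathrm{TV}\le D$ and Jensen's inequality,

$$
\mathbb E_k\langle\mu^k,\hat R^k\rangle\le\mathbb E_kR_k/W+\sqrt{7\mathcal E_k}.
$$

At each step the paths occupy at most $n$ states. In games, each of these states carries a single opponent action. So at most $nA$ values of $z$ are occupied, and each contributes exactly one to $\sum_\pi\mu^k(\pi)/q_h(z_h^\pi)$. Hence $\langle\mu^k,\beta^k\rangle\le\gamma HnA$, which proves (5.2).

*Proof of (5.1).* Fix $\pi$ and define

$$
X=\min\Big\{1,\sum_he_h(z_h^\pi)\Big\},\qquad
G=\sum_{\pi'}\mu^k(\pi')\min\Big\{1,\sum_he_h(z_h^{\pi'})^2\Big\}.
$$

**Step 1: $\mathrm{TV}(T^\pi,\hat T^\pi)\le2\,\mathbb E_kX$.** Couple the two paths one transition at a time, so that they separate at transition $h$ with conditional probability at most $e_h(z_h^\pi)$. Let $\tau$ be the first $h$ with $\sum_{t\le h}e_t(z_t^\pi)>1$. The probability of separation is at most

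$$
\mathbb E_k\sum_{h<\tau}e_h(z_h^\pi)+\mathbb E_k\mathbf 1\{\tau<\infty\}.
$$

Each of the two terms is at most $\mathbb E_kX$.

**Step 2: $X\le\beta^k(\pi)+2G/\gamma$ for every realization.** Call $\pi'$ *heavy* if $\sum_he_h(z_h^{\pi'})^2>1$. The heavy policies have total weight $m\le G$. Write $q_h=q_h(z_h^\pi)$ and $e_h=e_h(z_h^\pi)$ for the steps $h<H$ with $z_h^\pi\ne\bot$.

If some $q_h\le2m$, then

$$
\beta^k(\pi)+\frac{2G}\gamma\ge\min\Big\{1,\frac\gamma{2m}\Big\}+\frac{2m}\gamma\ge1\ge X.
$$

Otherwise, at least half of the weight through each $z_h^\pi$ comes from policies that are not heavy. It follows that $\sum_hq_he_h^2\le2G$. The claim then follows by summing $e_h\le\gamma/q_h+q_he_h^2/(4\gamma)$ and taking the minimum with one.

**Step 3: $\mathbb E_kG\le16\mathcal E_k$.** For two laws $P$ and $Q$, we have $Q\le2P+2(\sqrt Q-\sqrt P)^2$ pointwise. Thus $\mathbb E_Q\varphi\le2\mathbb E_P\varphi+2D^2(P,Q)$ whenever $0\le\varphi\le1$. Apply this with $\varphi=\min\{1,\sum_he_h^2\}$ to each policy, and use (A.1).

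The three steps give

$$
V_k^\pi/W\le\mathbb E_k\big[\hat R^k(\pi)+2X\big]\le\mathbb E_kg^k(\pi)+64\,\mathcal E_k/\gamma.\qquad∎
$$

### A.4 Proof of Theorem 3.3

We may assume that $|\mathcal Q|\ge2$, and that each $Q\in\mathcal Q$ takes values in $[0,1]$ and has $Q_H=r_H$. Let $\pi^Q$ be greedy for $Q$, and put

$$
v^Q=\max_aQ_1(s_1,a),\qquad
\delta_h^Q(z,s')=Q_h(z)-r_h(z)-\max_aQ_{h+1}(s',a).
$$

Note that $|\delta_h^Q|\le2$.

The algorithm draws critics as in Algorithm 1 with $N=1$, and plays $\pi^Q$ for $Q\sim\mu^k$. It runs exponential weights over $\mathcal Q$ with the gains

$$
g^k(Q)=v^Q-\rho\sum_{h<H}\delta_h^Q(z_h^k,s_{h+1}^k)\,\hat f_h^k(z_h^k,s_h^-)\,\delta_h^Q(z_h^k,s_h^-).
$$

Here $s_h^-$ is the negative of transition $h$, and $\rho>0$ is chosen below. The gains are bounded in absolute value by $1+4\rho\kappa H$, and the step size is that of Lemma C.2(ii).

Let $B=B_h^Q(z)$ be the mean of $\delta_h^Q(z,\cdot)$ under $\mathbb P_h^k(\cdot|z)$. Given $z_h^k=z$ and the critic, the $h$-th product in $g^k(Q)$ has mean

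$$
B(B+\xi)\ge\tfrac12(B^2-\xi^2),\qquad\text{where }\ \xi=\mathbb E^-\big[(\hat f_h^k-f_h^*)\,\delta_h^Q\big].
$$

Since $|f-f^*|\le\min\{\kappa,\,2\sqrt\kappa\,|\sqrt f-\sqrt{f^*}|\}$, we have $\xi^2\le8\kappa^2\min\{1,\Delta_h^k(\hat f_h^k,z)\}$. The optimal Q-function has $B=0$, so its expected gain is the optimal value.

Let $w_h^Q$ be the law of $z_h$ under $\pi^Q$ in scene $k$, and let $\bar w_h$ be its average over $Q\sim\mu^k$. Then $\bar w_h$ is the law of $z_h^k$. Telescoping and the AM–GM inequality give

$$
v^Q-V_k^{\pi^Q}=\sum_{h<H}\sum_zw_h^Q(z)B_h^Q(z)
\le\sum_{h<H}\sum_z\Big[\frac{w_h^Q(z)^2}{2\rho\,\bar w_h(z)}+\frac\rho2\bar w_h(z)B_h^Q(z)^2\Big].
$$

The $\mu^k$-average of $\sum_zw_h^Q(z)^2/\bar w_h(z)$ is at most $\sum_z\max_Qw_h^Q(z)$. This is at most $\kappa A$, because $w_h^Q(s,a)\le\kappa P_{h-1}^{-,k}(s)$ for $h\ge2$ and $s_1$ is fixed. The terms in $B^2$ cancel against those in the expected gain, leaving

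$$
\mathbb E_k\langle\mu^k,g^k\rangle\le\mathbb E_kR_k+\frac{\kappa AH}{2\rho}+4\rho\kappa^2\sum_h\mathbb E_k\min\{1,\Delta_h^k(\hat f_h^k,z_h^k)\}.
$$

Put $U=\sqrt{K\log|\mathcal Q|}+\kappa^2\log|\mathcal F|$. By Lemmas 5.1 and C.2(ii), the regret is

$$
O\big(\kappa AHK/\rho+\rho\kappa HU+U\big).
$$

If $U\le K$, the choice $\rho=\sqrt{AK/U}$ gives $O(\kappa H\sqrt{AKU})$. If $U>K$, the same bound holds because the regret is at most $K$. ∎

## Appendix B. Theoretical Analysis for the Lower Bounds

### B.1 The Hard Instance

By Carathéodory's theorem, there is a distribution $\omega$ on at most $d^4+1$ permutations of $[d]$ under which $(a(i),a(j))$ is uniform over distinct pairs for all $i\ne j$. Let $\mathcal A$ be its support. We identify permutations with their matrices. For $u\perp\mathbf 1$, comparing entries shows that

$$
\mathbb E_{a\sim\omega}\big[(au)(au)^\top\big]=\frac{\|u\|^2}{d-1}\Big(I-\frac1d\mathbf 1\mathbf 1^\top\Big).\tag{B.1}
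$$

The game has $\mathcal S=\mathcal B=[d]$ and $s_1=1$, with transitions $s_{h+1}=a_h(b_h)$. The only reward is $\mathbf 1\{b_H=1\}$. Assumption 2.1 holds with uniform $P^-$ and $\kappa=d$. The policy class $\Pi=\mathcal A^{H-1}$ consists of the action sequences.

In each episode, the opponent draws independent uniform permutations $\sigma_2,\dots,\sigma_{H-1}$ and a vector $y\in\{\pm1\}^d$. It plays $b_1=1$ and $b_h=\sigma_h(s_h)$ for $1<h<H$. At step $H$ it plays $1$ if $y(s_H)=1$, and $2$ otherwise. The policy $\theta\in\Pi$ then ends at the state

$$
x_\theta=\theta_{H-1}\sigma_{H-1}\theta_{H-2}\cdots\sigma_2\theta_1(1).
$$

We consider the following laws for $y$, with independent draws across episodes.

- In the *null world*, $y$ is uniform.
- In *world $\theta$*, its density relative to the uniform law, given $\sigma$, is $1+\epsilon(y(x_\theta)-\bar y)$. Here $\bar y$ is the mean of the entries of $y$, and $\epsilon\le1/4$.

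In world $\theta$,

$$
\mathbb E[y(i)\mid\sigma]=\epsilon\big(\mathbf 1\{i=x_\theta\}-1/d\big).\tag{B.2}
$$

### B.2 A Common Lemma

**Lemma B.1.** Suppose that a learner observes values of the permutations adaptively, and is shown all of $y$ after choosing $a_{H-1}$. Let $o_h$ be the number of distinct points at which it observes $\sigma_h$ in an episode. Assume that, in the null world, every episode satisfies

$$
\mathbb E\prod_{h=2}^{H-1}\min\Big\{1,\frac{o_h}{d-1}\Big\}\le\Lambda.
$$

Then $\mathrm{Reg}(K)\ge\frac1{20}\min\{K,\sqrt{K/\Lambda}\}$ in some world $\theta$.

**Proof.** Fix the transcript of one episode. In the null world, the permutations are conditionally independent, and each is uniform among those that agree with the observed values.

Let $M_h$ be the conditional mean of the matrix $\sigma_h$. It is doubly stochastic, with $o_h$ entries equal to one and a uniform block on the remaining rows and columns. Hence $\|M_h\|_F^2=\min\{o_h+1,d\}$. By (B.1), for $u\perp\mathbf 1$,

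$$
\mathbb E_a\|M_hau\|^2=\frac{\|M_h\|_F^2-1}{d-1}\|u\|^2=\min\Big\{1,\frac{o_h}{d-1}\Big\}\|u\|^2,
\qquad
\mathbb E_a\langle au,y\rangle^2\le\frac d{d-1}\|u\|^2.\tag{B.3}
$$

Let $u_1$ be the first basis vector minus $\mathbf 1/d$, so that $\|u_1\|^2=(d-1)/d$. The likelihood ratio of the transcript, in world $\theta$ relative to the null world, is $1+Y_\theta$, where

$$
Y_\theta=\epsilon\,\big\langle\theta_{H-1}M_{H-1}\theta_{H-2}\cdots M_2\theta_1u_1,\ y\big\rangle\ge-\tfrac12.
$$

All these matrices preserve orthogonality to $\mathbf 1$. Keep the transcript fixed and average over $\theta\sim\omega^{H-1}$. Repeated use of (B.3) gives

$$
\mathbb E_\theta Y_\theta^2\le\epsilon^2\prod_{h=2}^{H-1}\min\Big\{1,\frac{o_h}{d-1}\Big\}.
$$

Let $\mathsf P_0$ and $\mathsf P_\theta$ be the laws of all $K$ transcripts. Under $\mathsf P_0$, each $Y_\theta$ has mean zero given the earlier episodes. Moreover, $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$. The chain rule for KL divergence therefore gives

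$$
\mathbb E_\theta\,\mathrm{KL}(\mathsf P_0\|\mathsf P_\theta)\le K\epsilon^2\Lambda.
$$

Take $\epsilon=\frac14\min\{1,(K\Lambda)^{-1/2}\}$. Pinsker's inequality yields $\mathbb E_\theta\mathrm{TV}(\mathsf P_0,\mathsf P_\theta)\le1/\sqrt{32}$.

The learner's state $s_H$ is determined before $y$ is shown. By (B.2), its expected regret against the policy $\theta$ in one episode of world $\theta$ is

$$
\frac\epsilon2\big(1-\Pr(s_H=x_\theta)\big).
$$

Given the earlier transcripts, the event $s_H=x_\theta$ has the same probability in both worlds. Its unconditional probabilities thus differ by at most $\mathrm{TV}(\mathsf P_0,\mathsf P_\theta)$. In the null world its probability averages to $1/d$ over $\theta$, because $\theta_{H-1}$ sends any fixed point to a uniform one. The regret, averaged over $\theta$, is therefore at least

$$
\frac{K\epsilon}2\Big(1-\frac13-\frac1{\sqrt{32}}\Big)\ge\frac{K\epsilon}5.\qquad∎
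$$

### B.3 Proof of Theorem 4.3

The real trajectory reveals one value of each permutation, and each probe reveals at most one more. Hence $\sum_{h=2}^{H-1}o_h\le(n+1)(H-2)$. By the AM–GM inequality, Lemma B.1 applies with

$$
\Lambda=\Big(\frac{n+1}{d-1}\Big)^{H-2}.\qquad∎
$$

### B.4 Proof of Theorem 3.2

We absorb the opponent into the scene. The states are the pairs $(s,b)\in[d]^2$ and one extra state $\circ$. The initial state is $(1,1)$, and the reward is unchanged.

The negative distribution for transition $h$ puts mass $1/\kappa$ on each of the $d$ pairs $(s,b)$ in which $b$ is the opponent's action at $s$ in step $h+1$. It puts the remaining mass on $\circ$. The critic is

$$
f^*\big((s,b),a,(s',b')\big)=\kappa\,\mathbf 1\{s'=a(b)\}.
$$

It is zero when the next state is $\circ$, and it treats $\circ$ as $(1,1)$ when $\circ$ is the current state. This critic has rank at most $d$ and generates the transitions of the game in every scene, so Assumption 2.1 holds.

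At step $h$, the learner sees $\sigma_h$ at its own state and at the negatives. Let $m=d-o_h\le d-1$ be the number of unseen points. Whatever the history before these negatives are drawn,

$$
\mathbb Em=(d-1)(1-p),\qquad \mathbb E[m(m-1)]=(d-1)(d-2)(1-2/\kappa)^n.
$$

We also have

$$
\min\Big\{1,\frac{o_h}{d-1}\Big\}=1-\frac{(m-1)_+}{d-1},\qquad
(m-1)_+\ge\max\Big\{m-1,\ \frac{m(m-1)}{d-1}\Big\}.
$$

Since $(d-2)/(d-1)\ge1/2$, each factor in Lemma B.1 has conditional mean at most $\lambda$. The lemma applies with $\Lambda=\lambda^{H-2}$. ∎

## Appendix C. Other Supporting Lemmas

**Lemma C.1 (Hellinger Subadditivity; Foster et al., 2024, after Jayram, 2009).** Let $P$ and $Q$ be laws of $(X_1,\dots,X_m)$ with conditional kernels $P_i$ and $Q_i$. Then

$$
D^2(P,Q)\le7\,\mathbb E_P\sum_{i=1}^mD^2\big(P_i(\cdot|X_{<i}),Q_i(\cdot|X_{<i})\big).
$$

**Lemma C.2 (Exponential Weights).** Let $\mu^1$ be uniform on $\Pi$ and $\mu^{k+1}\propto\mu^ke^{\eta g^k}$. The following hold for every $\pi\in\Pi$.

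(i) If $g^k\in[0,3]$ and $\eta\le1/3$, then

$$
\sum_kg^k(\pi)\le\frac{\log|\Pi|}\eta+(1+3\eta)\sum_k\langle\mu^k,g^k\rangle.
$$

(ii) If $|g^k|\le C$ and $\eta=C^{-1}\sqrt{\log|\Pi|/K}$, then

$$
\sum_kg^k(\pi)\le\sum_k\langle\mu^k,g^k\rangle+2C\sqrt{K\log|\Pi|}.
$$

**Proof.** Telescoping gives $\eta\sum_kg^k(\pi)-\log|\Pi|\le\sum_k\log\langle\mu^k,e^{\eta g^k}\rangle$. For (i), use $e^x\le1+x+x^2$ for $x\le1$. For (ii), use Hoeffding's lemma. ∎
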